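\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{target}[thm]{Target}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\F{\mathrm{F}}
\def\al{\alpha}
\def\g{\gamma}
\def\D{\Delta}
\def\eps{\varepsilon}
\def\ol{\overline}
\def\sq{\mathsf{q}}
\def\sr{\mathsf{r}}
\def\OPT{\mathrm{OPT}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Over-Parametrized Matrix Factorization\\ in the Absence of a Tight Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

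\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding the smallest $d\times p$ matrix $U$ for which $UU^\top$ fits $m$ Gaussian measurements exactly. Counting parameters suggests that a width $p$ just above $m/d$ should suffice. Known guarantees require the convex relaxation to be tight, and at such widths it is not.

We solve this problem asymptotically for every ratio $m/(pd)\to\al<1$ and every width $p=o(d)$, when the data come from noise or from a high-rank model. The optimal value exceeds that of the convex relaxation by an explicit factor $\Gamma(\al)$, which stays below $1.703$ up to the interpolation threshold. We also construct an explicit merit function with no infeasible second-order stationary points. From almost every small initialization, its gradient flow converges to an exact interpolant whose value is within any prescribed factor, larger than one, of the global minimum. A discrete version runs in polynomial time.

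No convex dual certificate can prove this optimality. We use a replica symmetry breaking bound that is uniform in the width and in the singular values of $U$.
\end{abstract}

\begin{IEEEkeywords}
Burer-Monteiro factorization, over-parametrization, minimum-norm interpolation, merit function, gradient flow, replica symmetry breaking
\end{IEEEkeywords}

\section{Introduction}

For a linear operator $\A:\R^{d\times d}\to\R^m$ and a vector $b\in\R^m$, consider the problem
\begin{equation}
\OPT:=\min_{U\in\R^{d\times p}}\|U\|_\F^2\quad\text{subject to}\quad \A(UU^\top)=b.
\label{eq:factor}\tag{factor}
\end{equation}
It is the Burer-Monteiro form~\cite{bm} of trace minimization, and a basic model of a network that fits its data under weight decay.

Eftekhari~\cite{eft} proposed to solve \eqref{eq:factor} throughout the over-parametrized regime $p\gtrsim m/d$ by the gradient flow of a merit function. That work assumes a tight convex relaxation and a nearly feasible initialization. It leaves open how to find such an initialization, and closes by asking why generic operators and generic initializations behave so well.

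\textbf{In brief.} For a Gaussian operator and $p\asymp m/d$, we show that the relaxation is loose by a constant factor. Nevertheless, the gradient flow of a new merit function, started at a small generic matrix, solves \eqref{eq:factor} to any fixed relative accuracy. It does so whenever the number of parameters exceeds the number of measurements by any fixed percentage.

\subsection{Interpolation}

When $m>pd$, the image of $U\mapsto\A(UU^\top)$ has measure zero, and generic data cannot be interpolated. In linear regression, the smallest interpolant of noisy data blows up as this threshold is approached. We will see that the factorized model behaves differently. Just above the threshold, its cost is only about $70\%$ more than at unlimited width.

\subsection{Mild and Heavy Over-Parametrization}

\begin{enumerate}[leftmargin=*]
\item ({\sc Heavy}) When $p\gtrsim\sqrt{2m}$, the convex relaxation is tight~\cite{pataki}, and global optimality can be checked with a dual certificate.
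\item ({\sc Mild}) When $p\asymp m/d$, there are comparably many unknowns and equations. The rank constraint now changes the optimal value, so the natural benchmark for an algorithm is the minimum of the nonconvex problem itself.
\end{enumerate}
For example, if $m\asymp d^{3/2}$, the two widths are of order $d^{3/4}$ and $d^{1/2}$. This paper is about the mild regime.

\subsection{Scope and Contributions}

For $\al\in(0,1)$, let
\begin{equation}
\Gamma(\al):=\exp\int_0^1\frac{3\al w(1-w)}{2-3\al w^2+\al w^3}\,dw.
\label{eq:Gamma}
\end{equation}

\begin{thm}[{\sc Simplified main result, Theorems~\ref{thm:main} and~\ref{thm:disc}}]\label{thm:informal}
Let $\A$ be Gaussian and let $b\ne0$ be independent of $\A$. Suppose that $1\le p=o(d)$ and $m/(pd)\to\al\in(0,1)$. Fix $\g>1$. With probability tending to one:
\begin{enumerate}[label=(\roman*)]
\item $\OPT$ is $\Gamma(\al)+o(1)$ times the value of the convex relaxation.
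\item From almost every initialization, the gradient flow of an explicit merit function $h_\g$ converges to an exactly feasible matrix $\ol U$. If the initialization is small, then $\|\ol U\|_\F^2\le(\g+o(1))\OPT$.
\item A discrete algorithm has the same guarantee for its limit, and reduces the relative residual to $\delta$ with $O(p\log(1/\delta))$ eigenvector computations.
\end{enumerate}
\end{thm}

We also determine the whole trade-off curve between norm and residual, and show that one run of the algorithm traces it.

\textsc{Technical novelty.} The width may grow with $d$, and the singular values of $U$ are arbitrary. Both halves of the proof must therefore control a growing number of parameters. For the algorithm, a convexity argument shows that equal singular values offer the least negative curvature. For the lower bound, we give each column its own shifted overlap profile, and show that unequal singular values cannot lower the residual. The two bounds meet on an explicit curve, which we use as the level curve of the merit function.

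\subsection{Approach and Organization of the Paper}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:geometry} finds negative curvature at every infeasible matrix, and Section~\ref{sec:merit} builds the merit function from it. Section~\ref{sec:global} states the matching lower bound. The main result is in Section~\ref{sec:main}, and its discrete version is in Section~\ref{sec:disc}. The longer proofs are in the appendices.

\section{Related Work}

For generic or smoothed costs, Burer-Monteiro factorizations can be solved globally when $p\gtrsim\sqrt{2m}$~\cite{bvb,cm}, and this width is needed in the worst case~\cite{ww}. For diagonal constraints and smaller widths, \cite{mmmo} bounds the gap between second-order points and the convex optimum. All of these guarantees are measured against the relaxation.

For quadratic networks with $p\asymp d$, Erba et al.~\cite{erba} obtain sharp asymptotics as long as the width exceeds the rank of the convex solution, and note that their theorem fails below that width. Narrower networks in the same scaling are studied non-rigorously in~\cite{mbb}.

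The closest work concerns $p=1$, where \eqref{eq:factor} is a system of random quadratic equations. Urbani~\cite{urb} solved this model with the non-rigorous replica method and predicted full replica symmetry breaking. The scalar profile in Appendix~\ref{app:lower} is a zero-temperature solution of his equations. Kent-Dobias~\cite{kd} estimated the satisfiability threshold from the mean Euler characteristic. Building on~\cite{subag}, Montanari and Subag~\cite{ms} analyzed a Hessian descent algorithm that finds approximate solutions; see also~\cite{ms17}. The function $\omega$ in~\eqref{eq:omega}, the differential equation in~\eqref{eq:ode}, and the idea of orthogonal steps come from that work. Their algorithm is optimal among Lipschitz algorithms~\cite{ms,ms2}, whereas we compare with the global minimum, at every width $p=o(d)$.

Our lower bound is of the type introduced by Guerra~\cite{guerra}. Its proof adapts the contact point method of Mourrat~\cite{mourrat} and uses Panchenko's ultrametricity theorem~\cite{panU}. Free energies of perceptron models and of nonconvex vector spin glasses have recently been studied in~\cite{oai,chm,chi}. To our knowledge, those results do not cover a number of columns that grows with $d$.

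\section{Nonconvex Optimization Problem and Target}\label{sec:problem}

Write $\A(X)=[\langle A_i,X\rangle]_{i=1}^m$, $\A^*(\lambda)=\sum_i\lambda_iA_i$, and
\[
N:=pd,\qquad g(U):=\A(UU^\top)-b.
\]
The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\avg_j$ means $p^{-1}\sum_{j=1}^p$. The convex relaxation of \eqref{eq:factor} is
\begin{equation}
\min\ \tr(X)\quad\text{subject to}\quad\A(X)=b,\ X\succcurlyeq0.\label{eq:sdp}\tag{SDP}
\end{equation}

\begin{assumption}[{\sc Gaussian factorization}]\label{as:model}
The following hold as $d\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item (Operator) $A_i=(G_i+G_i^\top)/\sqrt{8d}$, where the $G_i$ are independent standard Gaussian $d\times d$ matrices.
\item (Over-parametrized) $1\le p=o(d)$ and $m/N\to\al\in(0,1)$.
\item (Data) $b=\A(X^\natural)+e$ for a deterministic symmetric matrix $X^\natural$ and a deterministic vector $e$, not both zero. Either $X^\natural=0$ or $p\|X^\natural\|^2=o(\|X^\natural\|_\F^2)$.
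\end{enumerate}
\end{assumption}

This assumption is in force throughout. The scaling in (i) gives $\|A_i\|\to1$. Item (iii) covers any fixed data, as well as noisy measurements of a model whose stable rank is much larger than $p$. ``With high probability'' means with probability tending to one. Positive constants $c,C$ may depend on $\al$ and on other fixed parameters, but not on $d$. We abbreviate $\Gamma=\Gamma(\al)$.

\begin{target}\label{target}
Determine $\OPT$ to first order, and find a feasible matrix with nearly this value, without a warm start.
\end{target}

\begin{lem}[{\sc Norm bounds}]\label{lem:norms}
There are constants $c_0>0$ and $C_0\ge1$ such that, with high probability,
\begin{align}
\|\A(X)\|_2&\le C_0\sqrt p\,\|X\|_\F &&\text{if }\rank(X)\le2p,\label{eq:upper}\\
\|\A^*(\lambda)\|_\F&\le C_0\sqrt d\,\|\lambda\|_2&&\text{for all }\lambda\in\R^m,\label{eq:adj}\\
\|\A(X)\|_2&\ge c_0\sqrt p\,\|X\|_\F&&\text{if }X=X^\top,\ \|X\|_*\le c_0\sqrt p\,\|X\|_\F.\label{eq:lower}
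\end{align}
\end{lem}
\begin{proof}
The symmetric matrices with $\|X\|_\F=1$ and $\|X\|_*\le s$ have Gaussian width at most $2s\sqrt d$. By Gordon's inequalities~\cite{gordon} and Gaussian concentration, with high probability $\sqrt{2d}\,\|\A(X)\|_2$ is within $2s\sqrt d+o(\sqrt m)$ of $\sqrt m$ on this set. Take $s=2\sqrt p$, $\sqrt d$ and $c_0\sqrt p$. For~\eqref{eq:upper}, replace $X$ by its symmetric part.
\end{proof}

\section{Nonconvex Geometry}\label{sec:geometry}

For a matrix $U$, a unit vector $\lambda\in\R^m$ and $r>0$, define a quadratic form on $\R^{d\times p}$ by
\[
\B_{U,\lambda,r}(\D):=2\langle\A^*(\lambda),\D\D^\top\rangle+\frac4r\|\A(U\D^\top)\|_2^2.
\]
If $U$ is infeasible, we write $\B_U$ for the choice $r=\|g(U)\|_2$, $\lambda=g(U)/r$. Differentiating twice shows that $\nabla^2\|g\|_2(U)[\D,\D]\le\B_U(\D)$.

The available negative curvature is measured by
\begin{equation}
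\omega(k):=\min_{s>0}\Big(s+\frac1s-\frac{\al k}{1+ks}\Big),\qquad k\ge0.\label{eq:omega}
\end{equation}
The minimizer is the unique root of $s^2=1-\al(ks/(1+ks))^2$. Calling it $z$ and setting $w=kz/(1+kz)\in[0,1)$, we obtain
\begin{equation}
z=\sqrt{1-\al w^2},\qquad k=\frac{w}{(1-w)z},\qquad \omega(k)=\frac{2-\al w-\al w^2}{z}.\label{eq:param}
\end{equation}
Thus $\omega$ decreases continuously from $\omega(0)=2$ to $\omega(\infty):=2\sqrt{1-\al}$. Differentiating~\eqref{eq:omega} at the minimizer gives $(k\omega(k))'=2(1-\al w)/z\ge2(1-\al)$. Integrating over $[k/\g,k]$, we find for $\g>1$ that
\begin{equation}
\omega(k)-\frac{\omega(k/\g)}{\g}\ge4\eps_\g,\qquad\eps_\g:=\tfrac12(1-\al)(1-1/\g).\label{eq:margin}
\end{equation}

\begin{prop}[{\sc Uniform negative curvature}]\label{prop:curv}
Fix $\eps>0$. With high probability, for every $U$, every unit vector $\lambda$ and every $r>0$, there is a matrix $\D$ with $\|\D\|_\F=1$ and $\langle\D,U\rangle=0$ such that
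\[
\B_{U,\lambda,r}(\D)\le-\omega(\|U\|_\F^2/r)+\eps.
\]
\end{prop}

The proof is in Appendix~\ref{app:curv}. The bound holds for arbitrarily ill-conditioned $U$ and arbitrarily small $r$, which is what will give exact interpolation.

We next turn curvature into progress. Define the smallest residual at a given norm by
\[
\rho(q):=\min\big\{\|g(U)\|_2/\|b\|_2:\ \|U\|_\F^2=q\|b\|_2\big\}.
\]

\begin{lem}[{\sc One step}]\label{lem:step}
Suppose that~\eqref{eq:upper} holds. Let $r=\|g(U)\|_2>0$, let $\D$ be a unit matrix orthogonal to $U$, and let $\delta>0$. Both matrices $U\pm\sqrt\delta\D$ have squared norm $\|U\|_\F^2+\delta$, and one of them has residual at most
\[
r+\frac\delta2\big(\B_U(\D)+C_0^2p\,\delta/r\big).
\]
In particular, $\rho$ is nonincreasing with high probability.
\end{lem}
\begin{proof}
The two squared residuals have average $r^2+r\delta\B_U(\D)+\delta^2\|\A(\D\D^\top)\|_2^2$. Now use~\eqref{eq:upper} and $\sqrt{r^2+x}\le r+x/(2r)$. Together with Proposition~\ref{prop:curv}, this shows that $\rho(q+\delta)<\rho(q)$ for all small $\delta$ whenever $\rho(q)>0$. A continuous nonnegative function with this property is nonincreasing.
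\end{proof}

\section{Merit Function}\label{sec:merit}

Lemma~\ref{lem:step} trades squared norm for residual at the rate $\omega/2$. We now integrate this rate. For $w\in[0,1]$, with $z$ as in~\eqref{eq:param}, let
\begin{equation}
\begin{gathered}
P(w):=2-3\al w^2+\al w^3,\qquad\phi(w):=\exp\int_0^w\frac{3\al s(1-s)}{P(s)}\,ds,\\
\sq(w):=w\,\phi(w),\qquad\sr(w):=(1-w)\,z\,\phi(w).
\end{gathered}\label{eq:curve}
\end{equation}
Note that $P\ge2(1-\al)>0$ and that $\sq/\sr$ is the number $k$ in~\eqref{eq:param}. Differentiation gives
\begin{equation}
\sq'=\frac{2\phi\,(1-\al w^3)}{P}>0,\qquad
\sr'=-\frac{\phi\,(2-\al w-\al w^2)(1-\al w^3)}{zP}=-\frac{\omega(\sq/\sr)}2\,\sq'.\label{eq:ode}
\end{equation}
So the curve $(\sq,\sr)$ runs from $(0,1)$ to $(\Gamma,0)$ and is the graph of a decreasing function $\rho_\al$. We set $\rho_\al(q)=0$ for $q>\Gamma$.

Let $\psi$ be the homogeneous function on the nonnegative quadrant defined by
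\[
\psi\big(t\,\sq(w),t\,\sr(w)\big):=t\,\Gamma,\qquad t\ge0,\ w\in[0,1].
\]
The curve is analytic on a neighborhood of $[0,1]$, and $\sq\sr'-\sr\sq'<0$. Hence $\psi$ extends analytically to a neighborhood of the quadrant minus the origin. By~\eqref{eq:ode} and Euler's identity,
\begin{equation}
\psi(q,0)=q,\qquad\psi(0,r)=\Gamma r,\qquad\partial_q\psi=\tfrac12\,\omega(q/r)\,\partial_r\psi>0.\label{eq:psi}
\end{equation}
For a penalty weight $\g>1$, our merit function is
\begin{equation}
h_\g(U):=\psi\big(\|U\|_\F^2,\ \g\|g(U)\|_2\big).\label{eq:merit}\tag{merit}
\end{equation}
It satisfies $h_\g(U)\ge\|U\|_\F^2$, with equality exactly on the feasible set, and $h_\g(0)=\g\Gamma\|b\|_2$. Unlike Fletcher's function, which is used in~\cite{eft}, it involves no multiplier estimates.

\begin{prop}[{\sc No infeasible traps}]\label{prop:saddle}
Fix $\g>1$. With high probability, for every $b\ne0$, the Hessian of $h_\g$ has a negative eigenvalue at every infeasible stationary point of $h_\g$.
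\end{prop}
\begin{proof}
Let $U$ be such a point and $k=\|U\|_\F^2/\|g(U)\|_2$. Take $\D$ from Proposition~\ref{prop:curv} with $\eps=\eps_\g$. By stationarity, $\nabla\|g\|_2(U)$ is a multiple of $U$, so both arguments of $\psi$ have zero derivative along $\D$. By~\eqref{eq:psi} and~\eqref{eq:margin},
\[
\nabla^2h_\g(U)[\D,\D]\le2\partial_q\psi+\g\,\partial_r\psi\cdot\B_U(\D)
\le\g\,\partial_r\psi\cdot\Big(\frac{\omega(k/\g)}\g-\omega(k)+\eps_\g\Big)<0.\qedhere
\]
\end{proof}

\section{Global Optimality}\label{sec:global}

The curve $\rho_\al$ was obtained from a greedy local rule. The next result says that no matrix of width $p$ does better.

\begin{prop}[{\sc Global lower bound}]\label{prop:lower}
Fix $q\in(0,\Gamma)$ and $\eps>0$. With high probability, $\rho(q)\ge\rho_\al(q)-\eps$.
\end{prop}

\emph{Proof sketch.} We fix the singular values of $U$ and add the constraints to a Gibbs measure one at a time. Auxiliary fields indexed by a tree force two samples from this measure to be correlated. This gives a lower bound on the cost of each new constraint. The bound depends on a concave profile, and we exhibit a profile for which it equals $\rho_\al(q)^2$. The full proof is in Appendices~\ref{app:lower} and~\ref{app:rsb}.\hfill\qedsymbol

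\section{Main Result}\label{sec:main}

On the open set $\Omega=\{U:g(U)\ne0\}$, where $h_\g$ is analytic, consider
\begin{equation}
\dot U(t)=-\nabla h_\g(U(t)),\qquad U(0)=U_0,\label{eq:flow}\tag{flow}
\end{equation}
on its maximal interval $[0,T)$. Convergence refers to $t\uparrow T$, where $T$ may be finite. We use the following form of the {\L}ojasiewicz theorem.

\begin{thm}[{\sc Kurdyka}~\cite{kurdyka}]\label{thm:kurdyka}
If a $C^1$ function on a bounded open set is globally subanalytic, then every trajectory of its gradient flow has finite length.
\end{thm}

The trajectory is bounded, since $\|U(t)\|_\F^2\le h_\g(U(t))\le h_\g(U_0)$. As $b\ne0$, the two arguments of $\psi$ never vanish together, so $h_\g$ is globally subanalytic on each ball. By Theorem~\ref{thm:kurdyka}, $U(t)$ has a limit $\ol U$, and
\begin{equation}
\|\ol U\|_\F^2\le h_\g(U_0).\label{eq:limit}
\end{equation}

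If $\ol U\in\Omega$, then $T=\infty$ and $\ol U$ is stationary. By Proposition~\ref{prop:saddle}, it is a strict saddle. The following standard argument~\cite{pp} shows that this happens only for a null set of initializations. By the center-stable manifold theorem~\cite{shub}, each strict saddle has a neighborhood in which the points that never leave form a null set. Countably many such neighborhoods cover all strict saddles. Finally, the flow maps at integer times are diffeomorphisms between open sets, so they pull null sets back to null sets.

Thus $\ol U$ is feasible for almost every $U_0$. If $\|U_0\|_\F^2\le\|b\|_2/\sqrt d$, then~\eqref{eq:upper} gives $\|g(U_0)\|_2=(1+o(1))\|b\|_2$. Therefore $h_\g(U_0)=(\g\Gamma+o(1))\|b\|_2$. Since $\g>1$ is arbitrary, $\OPT\le(\Gamma+o(1))\|b\|_2$ with high probability.

Conversely, fix $q\in(0,\Gamma)$. With high probability, $\rho(q)>0$ by Proposition~\ref{prop:lower}, and $\rho$ is nonincreasing by Lemma~\ref{lem:step}. Hence $\OPT>q\|b\|_2$. We have proved the following theorem, which achieves Target~\ref{target}.

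\begin{thm}[{\sc Main result}]\label{thm:main}
Suppose that Assumption~\ref{as:model} holds, and fix $\g>1$ and $\eps>0$. With high probability:
\begin{enumerate}[label=(\roman*)]
\item $\big|\OPT/\|b\|_2-\Gamma(\al)\big|\le\eps$.
\item For Lebesgue-almost every $U_0\in\R^{d\times p}$, \eqref{eq:flow} converges to a matrix $\ol U$ with $\A(\ol U\,\ol U^\top)=b$.
\item If in addition $\|U_0\|_\F^2\le\|b\|_2/\sqrt d$, then $\|\ol U\|_\F^2\le(\g+\eps)\,\OPT$.
\end{enumerate}
Item (ii) and the bound~\eqref{eq:limit} hold simultaneously for all $b\ne0$, even those chosen after seeing $\A$.
\end{thm}

\begin{remark}[{\sc Spurious stationary points}]
We do not claim that \eqref{eq:factor} has no spurious stationary points, or that $\ol U$ is an exact global minimizer. Any substantially suboptimal feasible point has a larger merit than the origin, so the flow cannot reach it from a small initialization.
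\end{remark}

\begin{remark}[{\sc Relaxation gap}]\label{rem:sdp}
With high probability, the value of \eqref{eq:sdp} is $(1+o(1))\|b\|_2$. For the upper bound, apply Theorem~\ref{thm:main} at width $np$ for a fixed integer $n$, and note that $\Gamma(\al/n)\to1$. For the lower bound, let $\lambda=b/\|b\|_2$. Every feasible $X$ satisfies $\|b\|_2=\langle\A^*(\lambda),X\rangle\le\|\A^*(\lambda)\|\tr(X)$. If $b$ is independent of $\A$, then $\|\A^*(\lambda)\|\to1$, and the coupling~\eqref{eq:couple} extends this to Assumption~\ref{as:model}(iii). So the relaxation gap is $\Gamma(\al)>1$.
\end{remark}

\begin{remark}[{\sc Rank-deficient initialization}]
The main theorem of~\cite{eft} asserts almost sure global convergence from rank-deficient, nearly feasible initializations. Its proof discards a null set of initializations, but the rank-deficient matrices are themselves a null set, and rank deficiency alone does not suffice. To see this, take the width $\lceil\sqrt{2m}\rceil$, where \eqref{eq:sdp} is tight. A fixed $b\ne0$ is almost surely a regular value, by Sard's theorem, homogeneity and rotation invariance. On the feasible set, the flow of~\cite{eft} has the form $\dot U=-(I-\A^*(\lambda(U)))U$ and cannot increase rank. From \emph{any} feasible start of rank at most $p$, its value therefore stays above $(\Gamma-o(1))\|b\|_2$, while the optimum is $(1+o(1))\|b\|_2$. Our proofs use no result from~\cite{eft}.
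\end{remark}

\section{Discretization}\label{sec:disc}

The following version of Hessian descent uses $h_\g$ as a Lyapunov function. Its steps shrink with the residual.

\medskip
\noindent\textbf{Algorithm 1.} Choose $\g>1$ and $0<\eta\le\eps_\g/(C_0^2p)$. Set $U_0=0$. While $r_n:=\|g(U_n)\|_2>0$:
\begin{enumerate}
\item Find a matrix $\D_n$ that minimizes $\B_{U_n}$, up to an additive error $\eps_\g$, among unit matrices orthogonal to $U_n$.
\item Let $U_{n+1}$ be whichever of $U_n\pm\sqrt{\eta r_n}\,\D_n$ has the smaller residual.
\end{enumerate}

\begin{thm}[{\sc Linear rate and trade-off curve}]\label{thm:disc}
Fix $\g>1$. With high probability, for every $b\ne0$, Algorithm~1 satisfies
\[
\frac{r_n}{\|b\|_2}\le\min\Big\{\big(1-\tfrac12\eta\eps_\g\big)^n,\ \rho_\al\Big(\frac{\|U_n\|_\F^2}{\g\|b\|_2}\Big)\Big\},
\]
and converges to a feasible matrix with squared norm at most $\g\Gamma\|b\|_2$. For $b$ as in Assumption~\ref{as:model}(iii), $\sup_{q\ge0}|\rho(q)-\rho_\al(q)|\to0$ in probability.
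\end{thm}
\begin{proof}
By scaling, let $\|b\|_2=1$. Write $q_n=\|U_n\|_\F^2$, $k=q_n/r_n$ and $v=\omega(k)-3\eps_\g$. Proposition~\ref{prop:curv} and Lemma~\ref{lem:step} give
\[
q_{n+1}=q_n+\eta r_n,\qquad r_{n+1}\le r_n-\eta r_nv/2.
\]
By~\eqref{eq:margin}, $v\ge\omega(k/\g)/\g+\eps_\g$. This proves the linear rate. The step lengths $\sqrt{\eta r_n}$ are then summable, so the iterates converge to a feasible matrix.

For $0\le s\le\eta r_n$, the identity~\eqref{eq:psi} and the monotonicity of $\omega$ give
\[
\frac{d}{ds}\psi\big(q_n+s,\g(r_n-sv/2)\big)\le\tfrac12\,\partial_r\psi\cdot\big(\omega(k/\g)-\g v\big)\le0.
\]
Hence $h_\g(U_n)\le h_\g(0)=\g\Gamma$, that is, $\psi(q_n/\g,r_n)\le\Gamma$. This means $q_n\le\g\Gamma$ and $r_n\le\rho_\al(q_n/\g)$.

Since $q_{n+1}-q_n\le\eta$ and $\rho$ is nonincreasing, $\rho(q)\le\rho_\al((q-\eta)_+/\g)$ for all $q$. Letting $\g\downarrow1$ and using Proposition~\ref{prop:lower} gives pointwise convergence. Monotonicity makes it uniform.
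\end{proof}

\section{Numerical Example}

Evaluating~\eqref{eq:Gamma} gives $\Gamma(1/4)\approx1.071$ and $\Gamma(1/2)\approx1.168$. The function $\Gamma$ is increasing, with $\Gamma(\al)=1+\al/4+O(\al^2)$ and
\[
\lim_{\al\uparrow1}\Gamma(\al)=(2/3)^{3/2}(2+\sqrt3)^{\sqrt3/2}\approx1.7029.
\]
For $p=1$, the satisfiability threshold in the normalization of~\cite{urb} is $1/(\sqrt\al\,\Gamma(\al))$. At $\al=1/4$ this is about $1.8670$. The numerical replica estimate in~\cite{urb} is $1.87$, and the mean Euler characteristic in~\cite{kd} gives the slightly larger value $1.8672$.

\section{Final Thoughts}

Three cases remain open. When $p\asymp d$, the columns of $U$ cannot all use the edge of the spectrum, and we expect unequal singular values to become optimal. When $b$ contains a strong low-rank signal, our upper bound still holds but need not be sharp. Lastly, rank-one measurements, which describe quadratic networks, lack the Gaussian structure used in both halves of the proof.

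\appendices

\section{Proof of Proposition~\ref{prop:curv}}\label{app:curv}

It suffices to bound the second smallest eigenvalue of $\B_{U,\lambda,r}$. By continuity, we may assume that $U$ has full column rank. After a rotation from the right, $U=O\diag(D/p)^{1/2}$, where $O^\top O=I_p$, $D_j>0$ and $\avg_jD_j=\|U\|_\F^2$. Set
\[
V=\D\diag(D)^{1/2},\quad W(\lambda)=2\A^*(\lambda),\quad G(O)V=\frac2{\sqrt p}\A(OV^\top),\quad\tau=\avg_j\frac1{D_j},\quad t_j=\frac1{\tau D_j}.
\]
Let $v_j$ be the columns of $V$. For any real $a$, the inequality $1/\tau\le\|U\|_\F^2$ shows that $\tau^{-1}(\B_{U,\lambda,r}(\D)+a\|\D\|_\F^2)$ is at most
\begin{equation}
\sum_jt_j\,v_j^\top(W(\lambda)+aI)v_j+k\|G(O)V\|_2^2\label{eq:form}
\end{equation}
whenever $k\ge\|U\|_\F^2/r$. We allow $k=\infty$, with $\infty\cdot0=0$. Since $\omega$ is continuous on $[0,\infty]$, finitely many values of $k$ suffice, and it remains to prove the following.

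\emph{Claim. Fix $k\in(0,\infty]$ and $a<\omega(k)$. With high probability, for all $O$, all unit $\lambda$, and all $t\ge0$ with $\avg_jt_j=1$, the expression~\eqref{eq:form} is nonpositive on a two-dimensional subspace.}

Take an $\eta$-net of the triples $(O,\lambda,t)$, in the norms $\|O\|$, $\|\lambda\|_2$ and $\avg_j|t_j|$. It has at most $(3/\eta)^{N+m+p}=e^{O(N)}$ points. The constant $\eta$ is chosen in Step 3, and the other constants do not depend on it.

Fix a net point $(O_0,\lambda_0,t_0)$. Let $\mathcal L=\{V:O_0^\top V=0\}$, which has dimension $(1-o(1))N$. Let $G_0$ be the restriction of $G(O_0)$ to $\mathcal L$, and let $W_0$ be the compression of $W(\lambda_0)$ to the orthogonal complement of the columns of $O_0$. They involve different blocks of the $A_i$, so they are independent. The entries of $G_0$ are independent $\mathcal N(0,1/N)$, and the spectral distribution of $W_0$ tends to the semicircle law on $[-2,2]$.

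Let $\sigma=(1-\sqrt\al)/4$, and define operators on $\mathcal L$ by
\[
H_t=(W_0+aI)\otimes\diag(t),\qquad
T=\begin{cases}(I+kG_0^\top G_0)^{-1/2},&k<\infty,\\ \big(I-(G_0^\top G_0)^{1/2}/\sigma\big)_+,&k=\infty.\end{cases}
\]
Let $\nu(M)$ be the sum of the absolute values of the negative eigenvalues of $M$. This function is convex and $1$-Lipschitz in the nuclear norm. Put $\Phi_t=\nu(TH_tT+I-T^2)$.

\emph{Step 1: The mean.} The function $t\mapsto\E\Phi_t$ is convex. It is also invariant under permutations, because the law of $G_0$ is. Hence $\E\Phi_{t_0}\ge\E\Phi_{\mathbf 1}$.

Let $k<\infty$. By the Marchenko-Pastur theorem~\cite{mp}, the spectral distribution of $W_0\otimes I+kG_0^\top G_0$ tends to a compactly supported law whose Stieltjes transform $s=s(x)$ satisfies
\[
x=-s-\frac1s+\frac{\al k}{1+ks}.
\]
For real $x$ to the left of the support, $s>0$, and so $x\le-\omega(k)$. Thus the left edge is at most $-\omega(k)<-a$. With high probability, $H_{\mathbf 1}+kG_0^\top G_0$ therefore has $cN$ eigenvalues below $-c$, and $T\succcurlyeq cI$. Note that $TH_{\mathbf 1}T+I-T^2=T(H_{\mathbf 1}+kG_0^\top G_0)T$.

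Let $k=\infty$. The $m$th singular value of $G_0$ tends to $4\sigma$, so with high probability $T$ projects onto $\ker G_0$. This is a uniformly random subspace of relative dimension $1-\al+o(1)$. By asymptotic freeness~\cite{cs}, the compression of $W_0\otimes I$ to it has a semicircular limit of radius $2\sqrt{1-\al}=\omega(\infty)>a$.

In both cases, $\E\Phi_{t_0}\ge3c_1N$ for a constant $c_1>0$ and all large $d$.

\emph{Step 2: Concentration.} Outside an event of probability $e^{-cd^2}$, we have $\|W_0\|_\F\le C\sqrt d$, and so $\|H_{t_0}\|_\F\le Cp\sqrt d$. The map $G_0\mapsto(G_0^\top G_0)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm~\cite{ay}, so $G_0\mapsto T$ is $C$-Lipschitz. For such $W_0$, the function $\Phi_{t_0}$ is then $Cp\sqrt d$-Lipschitz in $G_0$. For every $G_0$, it is $p\sqrt d$-Lipschitz in $W_0$, whose entries have variance $O(1/d)$. Gaussian concentration, first in $G_0$ and then in $W_0$, gives
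\[
\mathbb P(\Phi_{t_0}<2c_1N)\le e^{-cd^2}.
\]

Let $s_1,\dots,s_m$ be the singular values of $G_0$. The function $(\sum_i(3\sigma-s_i)_+^2)^{1/2}$ is $1$-Lipschitz in $G_0$ and has median zero. So, outside an event of probability $e^{-cN\sqrt d}$, at most $\sqrt d$ of the $s_i$ are below $2\sigma$. Since $N=o(d^2)$, with high probability both conclusions hold at every net point.

\emph{Step 3: Leaving the net.} Work also on the event of Lemma~\ref{lem:norms}. Let $(O,\lambda,t)$ be within $\eta$ of a net point. Let $G$ be the restriction of $G(O)$ to $\mathcal L$, and let $H$ be the compression of $(W(\lambda)+aI)\otimes\diag(t)$ to $\mathcal L$. By~\eqref{eq:upper} and~\eqref{eq:adj},
\[
\|G-G_0\|\le C\eta,\qquad\|H-H_{t_0}\|_*\le C\eta N,\qquad\|H\|_*\le CN,\qquad\|H\|_\F\le Cp\sqrt d.
\]
Let $\Pi$ project onto the left singular vectors of $G_0$ with $s_i\ge2\sigma$. For small $\eta$, the operator $\Pi G$ maps onto the range of $\Pi$ with singular values at least $\sigma$. Hence $S=I-(\Pi G)^\dagger\Pi(G-G_0)$ satisfies
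\[
\Pi GS=\Pi G_0,\qquad\|S-I\|\le C\eta.
\]
Put $M=TS^\top HST+I-T^2$. For small $\eta$, we get $\nu(M)\ge\Phi_{t_0}-C\eta N\ge c_1N$, while $\|M\|_\F\le Cp\sqrt d$. By the Cauchy-Schwarz inequality, $M$ has at least $cd$ negative eigenvalues.

Take $y$ in the negative eigenspace and set $V=STy$. Require $(I-\Pi)GV=0$. If $k=\infty$, require also that $y$ is orthogonal to the right singular vectors of $G_0$ with $0<s_i<\sigma$. These are at most $2\sqrt d$ linear conditions, and they give $GV=\Pi G_0Ty$. If $k<\infty$, then
\[
k\|GV\|_2^2\le k\|G_0Ty\|_2^2=\langle y,(I-T^2)y\rangle.
\]
If $k=\infty$, then $GV=0$. In either case~\eqref{eq:form} is at most $\langle y,My\rangle$, which is negative for $y\ne0$. In particular, $y\mapsto V$ is injective. Since $cd-2\sqrt d\ge2$ for large $d$, the claim follows.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The main ingredient is the next lemma, proved in Appendix~\ref{app:rsb}. Fix constants $\bar q,\bar\chi>0$ and $0=y_0<y_1<\dots<y_K$. For each $d$, let the following deterministic objects be given:
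\begin{itemize}
\item a vector $D\in[0,\infty)^p$ with $\avg_jD_j=\bar q$ and $\avg_jD_j^2\le C$;
\item a nonempty set $\Sigma$ of at most $e^{CN}$ matrices $U$ with $U^\top U=\diag(D)/p$;
\item numbers $0\le q_{j,0}\le\dots\le q_{j,K}=D_j$ for each column $j$.
\end{itemize}
Put $\kappa_l=\frac12\avg_jq_{j,l}^2$ and $q_{j,-1}=\kappa_{-1}=0$. Let $\chi_j$ be the continuous function on $[0,D_j]$ with slope $-y_l$ on $(q_{j,l-1},q_{j,l})$ and $\chi_j(D_j)=\bar\chi$. Let $\mu_D$ be the continuous function on $[0,\kappa_K]$ with slope $-y_l$ on $(\kappa_{l-1},\kappa_l)$ and $\mu_D(\kappa_K)=1+\bar\chi\bar q$. Define
\[
\cG=\frac1{\mu_D(0)}+\al\int_0^{\kappa_K}\frac{du}{\mu_D(u)},\qquad
\cS=\avg_j\int_0^{D_j}\frac{ds}{\chi_j(s)}.
\]

\begin{lem}[{\sc Hierarchical bound}]\label{lem:rsb}
If $b$ is a deterministic unit vector, then $\E\min_{U\in\Sigma}\|g(U)\|_2^2\ge\cG-\cS-o(1)$.
\end{lem}

We prove Proposition~\ref{prop:lower} at $\bar q=\sq(\bar w)$, where $\bar w\in(0,1)$. Until Step 4, $b$ is a deterministic unit vector.

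\emph{Step 1: Removing the singular values.} Let $\chi$ be a piecewise linear function with knots $0=q_0<\dots<q_K=\bar q$, slope $-y_l$ on $(q_{l-1},q_l)$, and $\chi(\bar q)=\bar\chi$. Write $y=-\chi'$, and set
\begin{equation}
\mu(q)=1+q\chi(q)+\int_q^{\bar q}\chi,\qquad
\Theta(q)=\frac1{\mu(0)^2}+\al\int_0^q\frac{s\,ds}{\mu(s)^2}.\label{eq:mu}
\end{equation}
Note that $\mu'=-qy$. We give each column a shifted copy of the knots:
\[
q_{j,l}=(q_l+D_j-\bar q)_+.
\]
Let $f(q)=\avg_j(\bar q-D_j-q)_+$. Then $0\le f\le\bar q$, $f(\bar q)=0$, and $f(0)=\avg_j(D_j-\bar q)_+$. We have $\chi_j(s)=\chi((s-D_j+\bar q)_+)$. Integrating by parts, with all integrals over $[0,\bar q]$,
\[
\cS=\frac{f(0)}{\chi(0)}+\int\frac{1+f'}{\chi}=\int\frac1\chi-\int\frac{yf}{\chi^2}.
\]
Next, $\kappa(q)=\frac12\avg_j(q+D_j-\bar q)_+^2$ satisfies $\kappa(q_l)=\kappa_l$ and $\kappa'(q)=q+f(q)\ge q$. Therefore
\[
\mu_D(\kappa(q))=\mu(q)+\int_q^{\bar q}yf,\qquad\mu_D(0)=\mu_D(\kappa(0)).
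\]
Substitute $u=\kappa(q)$ in $\cG$, use $1/(\mu+x)\ge1/\mu-x/\mu^2$, and exchange the integrals. This gives
\[
\cG\ge\frac1{\mu_D(\kappa(0))}+\al\int\frac{q\,dq}{\mu_D(\kappa(q))}\ge\frac1{\mu(0)}+\al\int\frac q\mu-\int yf\,\Theta.
\]
Since $\int y\le\chi(0)$, we conclude that
\begin{equation}
\cG-\cS\ge\frac1{\mu(0)}+\int\Big(\frac{\al q}{\mu}-\frac1\chi\Big)-\bar q\,\chi(0)\max_{[0,\bar q]}\big(\Theta-\chi^{-2}\big)_+.\label{eq:scalar}
\end{equation}
The right side does not depend on $D$, and it is continuous under uniform limits of $\chi$ that stay positive. So we may use it for any positive, decreasing, strictly concave $\chi$, by passing to piecewise linear interpolants.

\emph{Step 2: The optimal profile.} In the coordinate $q=\sq(w)$, $w\in[0,\bar w]$, take
\[
\chi=\chi(0)\exp\Big(-\int_0^w\frac{3\al s}{P(s)}\,ds\Big),
\]
with $\chi(0)$ chosen so that $(1-w)\phi\chi=1$ at $\bar w$. By~\eqref{eq:ode},
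\[
y=-\frac{d\chi}{dq}=\frac{3\al w\chi}{2\phi\,(1-\al w^3)},\qquad
\frac{d\log y}{dw}=\frac{2-9\al w^2+8\al w^3-\al^2w^6}{w(1-\al w^3)P}.
\]
The last numerator is nonincreasing in $\al$. At $\al=1$ it equals $(1-w)^3(2+6w+3w^2+w^3)>0$. Thus $\chi$ is strictly concave in $q$.

The functions in~\eqref{eq:mu} are
\[
\mu=\phi\chi,\qquad\Theta=z^2/\chi^2.
\]
Indeed, $\phi\chi$ has the required value at $\bar w$, and its derivative in $w$ is $-3\al w^2\phi\chi/P=\sq\,d\chi/dw$. Likewise, $z^2/\chi^2$ has the required value at $0$, and its derivative in $w$ is $2\al w(1-\al w^3)/(P\chi^2)=\al\sq\sq'/\mu^2$.

Since $z\le1$, the last term of~\eqref{eq:scalar} vanishes. Moreover, $\Theta(\bar q)=\sr(\bar w)^2$ and $d(q\Theta)/dq=(z^2+\al w^2)/\chi^2=\chi^{-2}$. Two integrations by parts, with $d\mu=q\,d\chi$, give
\[
\frac1{\mu(0)}+\al\int\frac q\mu=\mu(0)\Theta(0)+\int\mu\,d\Theta
=\big(\mu(\bar q)-\bar q\chi(\bar q)\big)\Theta(\bar q)+\int\chi\,d(q\Theta)=\sr(\bar w)^2+\int\frac1\chi.
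\]
So the right side of~\eqref{eq:scalar} equals $\rho_\al(\bar q)^2$, and Lemma~\ref{lem:rsb} yields
\begin{equation}
\E\min_{U\in\Sigma}\|g(U)\|_2^2\ge\rho_\al(\bar q)^2-o(1).\label{eq:finite}
\end{equation}
This holds along every admissible sequence $(D,\Sigma)$, and hence uniformly.

\emph{Step 3: All matrices.} Suppose that $\|U\|_\F^2=\bar q$ and $\|g(U)\|_2\le1$. Write $UU^\top=O\diag(D/p)O^\top$ with $O^\top O=I_p$. Either the condition in~\eqref{eq:lower} fails for $UU^\top$, or~\eqref{eq:lower} applies with $\|\A(UU^\top)\|_2\le2$. In both cases $\|UU^\top\|_\F\le C/\sqrt p$, that is, $\avg_jD_j^2\le C$.

Take an $\eta$-net of these vectors $D$ in the norm $(\avg_jD_j^2)^{1/2}$, of size $e^{O(p)}$. Take an $\eta$-net of the matrices $O$ in the spectral norm, of size $e^{O(N)}$. Rounding moves $UU^\top$ by at most $C\eta/\sqrt p$ in the Frobenius norm. By~\eqref{eq:upper}, it moves $g(U)$ by at most $C\eta$.

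For each $D$ in the first net, let $\Sigma$ consist of the matrices $O\diag(D/p)^{1/2}$ with $O$ in the second net. The variable $\min_\Sigma\|g\|_2$ is $C/\sqrt N$-Lipschitz in $(G_i)_{i\le m}$. By~\eqref{eq:finite} and Gaussian concentration, it exceeds $\rho_\al(\bar q)-\eta$ except with probability $e^{-c\eta^2N}$. Since $p=o(N)$, a union bound over $D$ gives $\rho(\bar q)\ge\rho_\al(\bar q)-C\eta$ with high probability.

\emph{Step 4: General data.} By scaling and conditioning, the result holds for every $b\ne0$ independent of $\A$. If $X^\natural\ne0$, let $\hat X=X^\natural/\|X^\natural\|_\F$ and $\xi=\A(\hat X)$. With an independent copy $\xi'$ of $\xi$, set $\A'(X)=\A(X)+\langle\hat X,X\rangle(\xi'-\xi)$. This operator has the law of $\A$ and is independent of $b$. With high probability $\|\xi'-\xi\|_2\le C\sqrt p$, so that, for all $X$,
\begin{equation}
\|\A'(X)-\A(X)\|_2\le C\sqrt p\,\|\hat X\|\,\|X\|_*=o(1)\|X\|_*.\label{eq:couple}
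\end{equation}
Replacing $\A$ by $\A'$ therefore changes $\rho(\bar q)$ by $o(1)$. This completes the proof.

\section{Proof of Lemma~\ref{lem:rsb}}\label{app:rsb}

By rotation invariance in $\R^m$, take $b=m^{-1/2}(1,\dots,1)$. Then
\[
N\|g(U)\|_2^2=\sum_{i=1}^m(Y_i(U)-\sigma)^2,\qquad\sigma^2=N/m,
\]
where the $Y_i$ are independent centered Gaussian processes with covariance $Q(U,U')=\frac p2\|U^\top U'\|_\F^2$. Let $R_j=p\langle u_j,u_j'\rangle$ be the overlap of the $j$th columns. On $\Sigma$,
\begin{equation}
Q(U,U)=\kappa_K\in[\bar q^2/2,C],\qquad Q(U,U')\ge\tfrac12\avg_jR_j^2.\label{eq:Q}
\end{equation}
Fix $\beta>y_K$ and $\eps>0$, and put $\zeta_l=y_l/\beta$.

\subsection{Facts about cascades}

Let $(v_\tau)_{\tau\in\mathbb N^K}$ be the Ruelle probability cascade with parameters $\zeta_1<\dots<\zeta_K$. For two leaves, let $L\in\{0,\dots,K\}$ be the depth of their last common ancestor. Attach independent standard Gaussian vectors, called marks, to the vertices of the tree. Let $\Xi_K$ be a Lipschitz function of the marks on the path from the root to a leaf. Define $\Xi_{l-1}=\zeta_l^{-1}\log\E_le^{\zeta_l\Xi_l}$, where $\E_l$ averages the mark at depth $l$. We use the following facts~\cite[Section~2.3 and Theorem~4.4]{pan}.
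\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Given the root mark, $\log\sum_\tau v_\tau e^{\Xi_K(\tau)}$ has mean $\Xi_0$, and its variance is bounded in terms of the $\zeta_l$ only. (For the unnormalized weights, multiplying by $e^{\Xi_K-\Xi_0}$ preserves the law of the total mass, whose logarithm is square integrable.)
\item If two leaves are drawn independently with weights proportional to $v_\tau e^{\Xi_K(\tau)}$, then, averaged over all randomness, $\mathbb P(L\ge l)=1-\zeta_l$.
\end{enumerate}
We also use Panchenko's theorem in the following form~\cite{panU}, \cite[Sections~2.4--2.5]{pan}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,start=3]
\item Let $(\hat Q_{ii'})_{i,i'\ge1}$ be a jointly exchangeable positive semidefinite array, with unit diagonal and entries in $[0,1]$. Suppose that, for all $k\ge2$, $n\ge1$ and continuous functions $f$ of $(\hat Q_{ii'})_{i,i'\le k}$, it satisfies the Ghirlanda-Guerra identities
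\begin{equation}
k\,\E f\hat Q_{1,k+1}^n=\E f\cdot\E\hat Q_{12}^n+\sum_{i=2}^k\E f\hat Q_{1i}^n.\label{eq:gg}
\end{equation}
Then its off-diagonal entries are the limit in law of the overlaps of any sequence of cascades whose single-overlap laws tend to the law of $\hat Q_{12}$.
\end{enumerate}
Finally, if $\xi\sim\mathcal N(0,s)$ and either $B<0$ or $B>\zeta s$, then
\begin{equation}
\frac1\zeta\log\E\exp\frac{\zeta(x+\xi)^2}{2B}=\frac{x^2}{2(B-\zeta s)}+\frac1{2\zeta}\log\frac B{B-\zeta s}.\label{eq:gauss}
\end{equation}

\subsection{An enriched free energy}

Introduce independent centered Gaussian processes $Z_0,\dots,Z_K$ on $\Sigma\times\mathbb N^K$ and $X_1,\dots,X_N$ on $\Sigma$, with covariances
\[
\E Z_lZ_l'=N\,\mathbf 1_{L\ge l}\,\widetilde Q,\qquad\widetilde Q:=\avg_jq_{j,L}R_j,\qquad\E X_nX_n'=(Q/\kappa_K)^n.
\]
Explicitly, $Z_l(U,\tau)=\sqrt N\sum_j\langle z_{l,j}(\tau),u_j\rangle$. The coordinates of the $z_{l,j}$ are independent processes on the tree with covariance $\mathbf 1_{L\ge l}\,q_{j,L}$. They can be built from the marks because this covariance is nonnegative and nondecreasing in $L$.

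For $t\in[0,1]$, $x\in\R^{K+1}$ and $\theta\in\R^N$, let $\pi$ be an independent Poisson variable with mean $mt$, and set
\begin{gather*}
\mathcal H(U,\tau)=-\frac\beta2\sum_{i\le\pi}(Y_i(U)-\sigma)^2+\sum_lx_lZ_l(U,\tau)-N\kappa_K\|x\|_2^2+\sum_n\theta_nX_n(U),\\
\mathcal Z=\frac1{|\Sigma|}\sum_{U,\tau}v_\tau e^{\mathcal H(U,\tau)},\qquad F(t,x,\theta)=\E\log\mathcal Z.
\end{gather*}
Brackets $\langle\cdot\rangle$ denote averages over independent samples from the corresponding Gibbs measure. A fresh constraint $Y$ changes $\log\mathcal Z$ by
\[
\mathcal I=\log\big\langle e^{-\beta(Y-\sigma)^2/2}\big\rangle.
\]
By Jensen's inequality, $0\ge\mathcal I\ge-\frac\beta2\langle(Y-\sigma)^2\rangle$, so $\E\mathcal I^2\le C$. The Poisson formula and Gaussian integration by parts give
\begin{equation}
\partial_tF=m\,\E\mathcal I,\quad
\partial_{x_l}F=-Nx_l\,\E\langle\mathbf 1_{L\ge l}\widetilde Q\rangle,\quad
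\partial_{\theta_n}F=\E\langle X_n\rangle=\theta_n\big(1-\E\langle(Q/\kappa_K)^n\rangle\big).\label{eq:der}
\end{equation}
Moreover,
\begin{equation}
\operatorname{Var}(\log\mathcal Z)\le C\big(N+N\|x\|_2^2+\|\theta\|_2^2\big).\label{eq:var}
\end{equation}
To see this, condition on the constraints, the $X_n$ and the root mark. The conditional variance is bounded by (F1). To the conditional mean, apply the Poincar\'e inequality for Poisson processes, with $\E\mathcal I^2\le C$, and the Gaussian Poincar\'e inequality.

\subsection{The system without constraints}

Let $L$ have the law in (F2), and put $a_l=2\E[\kappa_L\mathbf 1_{L\ge l}]-\bar\chi\bar q/\beta$. We claim that, for all $x$,
\begin{equation}
F(0,x,0)\le\frac N2\Big(\beta\cS-\sum_la_lx_l^2\Big).\label{eq:init}
\end{equation}

Fix a column $j$ and drop it from the notation, so that $q_l=q_{j,l}$ and $D=D_j$. Each coordinate of its field $h=\sum_lx_lz_{l,j}$ has covariance $s_L$, where $s_l=q_l\sum_{i\le l}x_i^2$. Write $\dot s_l=s_l-s_{l-1}$ and $\dot q_l=q_l-q_{l-1}$, with $s_{-1}=q_{-1}=0$. Define
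\[
\ell_l=\frac{\bar\chi}\beta+\sum_{i>l}\zeta_i\dot q_i,\qquad B_l=\frac1{\ell_0}+\sum_{i\le l}\zeta_i\dot s_i,\qquad B_{-1}=B_0.
\]
Since $N\|u_j\|_2^2=dD$, we have $\sqrt N\langle h,u_j\rangle\le\|h\|_2^2/(2B_K)+B_KdD/2$. The recursion in (F1) is monotone, and it is additive over independent coordinates. By~\eqref{eq:gauss}, $F(0,x,0)$ is at most $d/2$ times the sum over columns of
\begin{equation}
(B_K-s_K)D+\frac{s_0}{B_0}+\sum_{l\ge1}\frac1{\zeta_l}\log\frac{B_l}{B_{l-1}}.\label{eq:col}
\end{equation}
We compare this with
\[
\beta\int_0^D\frac{ds}{\chi_j(s)}=\frac{q_0}{\ell_0}+\sum_{l\ge1}\frac1{\zeta_l}\log\frac{\ell_{l-1}}{\ell_l}.
\]
Let $\varpi_l=B_l\ell_l$, so that $\varpi_0=1$. Since $1/\zeta_l$ is positive and decreasing, summation by parts and $\log\varpi\le\varpi-1$ give
\[
\sum_{l\ge1}\frac{\log\varpi_l-\log\varpi_{l-1}}{\zeta_l}\le\sum_{l\ge1}\frac{\varpi_l-\varpi_{l-1}}{\zeta_l}=\sum_{l\ge1}(\ell_l\dot s_l-B_{l-1}\dot q_l).
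\]
Hence~\eqref{eq:col} exceeds $\beta\int_0^Dds/\chi_j$ by at most
\[
(B_K-s_K)D+\sum_{l\ge0}(\ell_l\dot s_l-B_{l-1}\dot q_l)
=\frac{\bar\chi s_K}\beta-\sum_{i,l}(1-\zeta_{\max(i,l)})\dot s_i\dot q_l
=\frac{\bar\chi s_K}\beta-\E[s_Lq_L].
\]
The average of the last expression over the columns is $-\sum_la_lx_l^2$. This proves~\eqref{eq:init}.

\subsection{The contact point}

Let $\cG_\eps$ be $\cG$ with $\mu_D$ replaced by $\mu_D+2\eps\beta$. Let $\theta_n^*=2^{-n}N^{1/3}$, and define
\[
J(t,x,\theta)=F(t,x,\theta)+tN\Big(\frac{\beta\cG_\eps}2-\eps\Big)+\frac N2\sum_la_lx_l^2-\eps N\sum_l(x_l-1)^2-\|\theta-\theta^*\|_2^2.
\]
Constraints only decrease $F$, so Jensen's inequality gives $F(t,x,\theta)\le F(0,x,0)+\|\theta\|_2^2/2$. Together with~\eqref{eq:init}, this shows that $J$ attains its maximum, and that
\begin{equation}
J(0,x,\theta)\le N\beta\cS/2+\|\theta^*\|_2^2.\label{eq:J0}
\end{equation}
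The numbers $\cS$ and $\cG_\eps$ are bounded, and $J(1,0,0)\ge-CN$. So the same estimates give $\|x\|_2\le C$ at any maximizer.

We claim that, for large $d$, every maximizer has $t=0$. Suppose instead that, along a subsequence, there are maximizers with $t>0$. We work at these points. Since $\partial_tJ\ge0$ there,
\begin{equation}
\frac mN\,\E\mathcal I\ge-\frac{\beta\cG_\eps}2+\eps.\label{eq:contra}
\end{equation}

\emph{The overlaps are large.} As $F$ is even in $x_l$, we have $x_l\ge0$. By~\eqref{eq:der}, stationarity reads
\[
x_l\big(a_l-\E\langle\mathbf 1_{L\ge l}\widetilde Q\rangle\big)=2\eps(x_l-1).
\]
Thus $x_l>0$ and $\E\langle\mathbf 1_{L\ge l}\widetilde Q\rangle\ge a_l-2\eps$. By~\eqref{eq:Q} and $R^2/2\ge qR-q^2/2$, we have $Q\ge\widetilde Q-\kappa_L$. Given $u\in[0,\kappa_K]$, let $l$ be the first index with $\kappa_l\ge u$. Using (F2),
\begin{equation}
\E\langle(Q-u)_+\rangle\ge\E\langle(Q-u)\mathbf 1_{L\ge l}\rangle\ge\E(\kappa_L-u)_+-\bar\chi\bar q/\beta-2\eps.\label{eq:dom}
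\end{equation}
Define
\[
\mathcal M(u)=\frac1\beta+\int_u^{\kappa_K}\E\langle\mathbf 1_{Q\le s}\rangle\,ds=\frac1\beta+\kappa_K-u-\E\langle(Q-u)_+\rangle.
\]
Since $\mathbb P(\kappa_L\le s)=y_l/\beta$ for $s\in(\kappa_{l-1},\kappa_l)$, inequality~\eqref{eq:dom} says that
\begin{equation}
\beta\mathcal M(u)\le\mu_D(u)+2\eps\beta.\label{eq:M}
\end{equation}

\emph{The overlaps form a cascade.} Stationarity in $\theta_n$ and~\eqref{eq:der} give $\theta_n\in[\theta_n^*,2\theta_n^*]$. By maximality, replacing $\theta_n$ with $\theta_n\pm s$ increases $F$ by at most $\pm s\,\E\langle X_n\rangle+s^2$. Take $s=N^{1/4}$. Jensen's inequality and~\eqref{eq:var} yield
\[
s\,\E\big\langle|X_n-\E\langle X_n\rangle|\big\rangle\le\log2+\E\max_\pm\log\big\langle e^{\pm s(X_n-\E\langle X_n\rangle)}\big\rangle\le C\sqrt N.
\]
For each fixed $n$, we conclude that $\E\langle|X_n-\E\langle X_n\rangle|\rangle=o(\theta_n)$. Let $\hat Q_{ii'}=Q(U^i,U^{i'})/\kappa_K$ for samples $U^1,U^2,\dots$. For $f$ as in (F3), Gaussian integration by parts gives
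\[
\E\langle fX_n(U^1)\rangle=\theta_n\,\E\Big\langle f\Big(\sum_{i\le k}\hat Q_{1i}^n-k\hat Q_{1,k+1}^n\Big)\Big\rangle.
\]
The left side equals $\E\langle f\rangle\,\E\langle X_n\rangle+o(\theta_n)$. Pass to a subsequence along which $\kappa_K$ and the law of $\hat Q$ converge. Dividing by $\theta_n$ and using~\eqref{eq:der}, we see that the limit satisfies~\eqref{eq:gg}.

\emph{The cost of one constraint.} Apply (F3), with finitely supported single-overlap laws that have atoms at $0$ and $1$. The approximating cascades then have unit diagonal too. For such a cascade, (F1) and~\eqref{eq:gauss}, started from $B=-1/\beta$, compute the mean cost of one constraint exactly. (The mean formula in (F1) also holds for this concave quadratic, by truncation and monotone convergence.)

Each moment of $e^{\mathcal I}\in(0,1]$ is the expectation of a bounded continuous function of $\sigma$, $\kappa_K$ and finitely many overlaps. Also, $\E\mathcal I^2\le C$ both for our Gibbs measures and for the cascades. So the cascade formula passes to the limit, and gives
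\[
\E\mathcal I=-\frac12\Big(\frac{\sigma^2}{\mathcal M(0)}+\int_0^{\kappa_K}\frac{du}{\mathcal M(u)}\Big)+o(1).
\]
Since $\sigma^2=N/m$ and $m/N\to\al$, inequality~\eqref{eq:M} now gives $\frac mN\E\mathcal I\le-\beta\cG_\eps/2+o(1)$. This contradicts~\eqref{eq:contra} and proves the claim.

\subsection{Conclusion}

By the claim and~\eqref{eq:J0}, $J(1,0,0)\le N\beta\cS/2+o(N)$. That is,
\[
\frac{F(1,0,0)}N\le\frac\beta2(\cS-\cG_\eps)+(K+2)\eps+o(1).
\]
Replacing $\pi$ by $m$ changes $F(1,0,0)$ by at most $C\,\E|\pi-m|=o(N)$. With exactly $m$ constraints and no auxiliary fields,
\[
\log\mathcal Z\ge-\frac{\beta N}2\min_{U\in\Sigma}\|g(U)\|_2^2-\log|\Sigma|.
\]
Therefore
\[
\E\min_{U\in\Sigma}\|g(U)\|_2^2\ge\cG_\eps-\cS-\frac{2(K+2)\eps}\beta-\frac{2\log|\Sigma|}{\beta N}-o(1).
\]
Since $\mu_D\ge1$ and $\kappa_K$ is bounded, $\cG_\eps\to\cG$ uniformly in $d$ as $\eps\to0$. Let $d\to\infty$, then $\eps\to0$, and then $\beta\to\infty$. This completes the proof of Lemma~\ref{lem:rsb}.

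\end{document}
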